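# Compressed sensing at the latent dimension via finite-precision measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g:[0,1]^k\to\mathbb R^n$ be a Lipschitz generative function that represents a class of signals with distortion $\delta$. Peng, Jalali and Yuan showed that $m>k$ Gaussian measurements recover such a signal with error roughly $\delta^{1-k/m}$. As $\delta\to0$, their argument needs matrix entries of unbounded precision. We ask what remains of this result when the entries take only $q$ equally spaced values, such as $\pm1$. We prove that least squares with an i.i.d. matrix keeps the Gaussian rate down to an error floor which, up to logarithmic factors, equals
$$(q\sqrt m)^{-\gamma},\qquad \gamma=\frac{m(n-k)}{k(n-m)}.$$
The same bound holds, with $q=1$, for every i.i.d. sub-Gaussian matrix. We then prove that the floor is sharp. There is a ReLU generator with one hidden layer for which no $q$-level scheme does better, even if it knows the generator and chooses its measurements adaptively. Together, the two results give the number of finite-precision measurements needed for a given accuracy, including the leading constant.

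## I. Introduction

### A. Problem statement

In compressed sensing (CS), a signal $\mathbf x$ from a class $\mathcal Q\subset\mathbb R^n$ is estimated from $\mathbf y=A\mathbf x+\mathbf z$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $\mathbf z$ is noise. One way to describe $\mathcal Q$ is through a generative function (GF) $g$ with $k$ inputs, such as the decoder of an auto-encoder. Bora et al. [2] proved that, for an $L$-Lipschitz GF, on the order of $k\log(L/\delta)$ measurements give accuracy $\delta$. Peng, Jalali and Yuan [1] removed the logarithm. With any fixed ratio $m/k>1$, the error of least squares vanishes with the distortion of $g$.

These two results use different properties of the Gaussian distribution. The first uses concentration of $\|A\mathbf h\|$, which all sub-Gaussian matrices share. The second uses the fact that $\|A\mathbf h\|$ falls below $\eta$ times its typical value with probability at most $(C\eta)^m$, for arbitrarily small $\eta$. This fails for matrices with finitely many levels, such as the binary patterns of a single-pixel camera [3]. A random sign matrix annihilates $(1,-1,0,\dots,0)$ with probability $2^{-m}$, while the union bound in [1] runs over about $\delta^{-k}$ vectors.

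This raises a question. *Do slightly more than $k$ measurements still suffice when the matrix has finite precision, and what accuracy can they reach?* We show that they suffice for almost lossless recovery as the dimensions grow. In the worst case, however, they leave an error floor that persists for a lossless GF and noiseless data. We determine the exponent of this floor.

### B. Notations

Bold letters are vectors, and $\|\cdot\|$ is the Euclidean norm. Balls are closed. We write $[u]_b=2^{-b}\lfloor2^bu\rfloor$, entrywise for vectors. The letters $C,c$ denote positive constants that may change from line to line. Throughout, $k<m<n$, and
$$R\triangleq L\sqrt{\frac kn},\qquad H\triangleq q\sqrt m,\qquad \gamma\triangleq\frac{m(n-k)}{k(n-m)}.$$
The quantity $R$ bounds the root-mean-square distance between two outputs of an $L$-Lipschitz GF on $[0,1]^k$. Note that $\gamma>m/k>1$.

### C. Paper organization

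Section II states the recovery guarantee. Section III states the converse and combines the two. Section IV discusses earlier work, Section V contains the proofs, and Section VI concludes.

## II. Recovery using non-Gaussian matrices

As in [1], a GF $g:[0,1]^k\to\mathbb R^n$ *covers $\mathcal Q$ with distortion $\delta$* if
$$\sup_{\mathbf x\in\mathcal Q}\min_{\mathbf u}\frac1{\sqrt n}\|g(\mathbf u)-\mathbf x\|\le\delta.$$
We study the estimator of [1], [2]:
$$\hat{\mathbf u}\in\arg\min_{\mathbf u\in[0,1]^k}\|Ag(\mathbf u)-\mathbf y\|,\qquad \hat{\mathbf x}=g(\hat{\mathbf u}).\tag{1}$$
The entries of $\sqrt nA$ are i.i.d. copies of a variable $\xi$ with mean zero and variance one. We consider two cases.

1. *Finite precision.* $\xi$ is uniform on $q\ge2$ equally spaced values. All constants are then absolute.
2. *General sub-Gaussian entries.* $\mathbb Ee^{\xi^2/\psi^2}\le2$ for some $\psi$. We then set $q=1$, and constants may depend on $\psi$.

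**Theorem 1.** *Let $g$ be $L$-Lipschitz and cover $\mathcal Q$ with distortion $\delta\in(0,R/e]$. Define $\ell=\ln(R/\delta)$ and $\lambda=\ell+\ln(nq)$, and assume that $m\ge C\lambda^4$. Fix $\mathbf x\in\mathcal Q$. With probability at least $1-Ce^{-cm}$, for every $\mathbf z$ with $\|\mathbf z\|\le\sqrt m\,\delta$, every solution of (1) satisfies*
$$\frac1{\sqrt n}\|\hat{\mathbf x}-\mathbf x\|\le C\ell\,R^{k/m}\delta^{1-k/m}+R\left(\frac{C\lambda^2}{q\sqrt m}\right)^{\gamma}.\tag{2}$$

The proof is in Section V-A. The first term corresponds to the Gaussian bound of [1, Corollary 1], with a logarithm in place of the small power of $1/\delta$ lost there. The second term is the floor.

**Remark 1.** Fix $R$, $\alpha>0$ and the law of $\xi$. Let $k\to\infty$ with $m\ge(1+\alpha)k$ and $\ln n=k^{o(1)}$, and let $\delta\to0$ at any speed. Applying (2) with distortion $\max\{\delta,R/m\}$ shows that the error tends to zero. Thus the asymptotic conclusion of [1] holds for every i.i.d. sub-Gaussian ensemble.

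## III. Limits of finite-precision measurements

If $\mathbf x$ lies in the range of $g$ and there is no noise, $k+1$ Gaussian measurements almost surely determine it exactly; see [5]. To show that the floor in (2) cannot be removed, we allow a much broader class of methods.

**Definition 1.** A *$q$-level scheme* chooses $\mathbf a_1,\dots,\mathbf a_m\in\{-q,\dots,q\}^n$, observes each $\langle\mathbf a_j,\mathbf x\rangle$ exactly, and outputs $\hat{\mathbf x}\in\mathbb R^n$. It may be randomized and may depend on $g$. Each $\mathbf a_j$ may depend on the earlier answers.

After rescaling, this includes the finite-precision matrices of Section II.

**Theorem 2.** *Let $q\ge1$ and $\nu=\frac n{n-m}\ln(nq)$, and assume that $m\ge C\nu^2$. There are an $L$-Lipschitz GF $g:[0,1]^k\to\mathbb R^n$ and a random signal $\mathbf x$ in its range such that every $q$-level scheme satisfies*
$$\Pr\left(\frac1{\sqrt n}\|\hat{\mathbf x}-\mathbf x\|\le R\,\big(C\nu^5q\sqrt m\big)^{-\gamma}\right)\le10\,e^{-m/(8\nu)}.$$
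*The constant $C$ is absolute, and $g$ is a ReLU network with one hidden layer.*

The proof is in Section V-B. The exponent has an informal explanation. Write $P$ bits into $k$ latent coordinates, and let $g$ redistribute them over $n$ signal coordinates. The Lipschitz condition limits the signal amplitude to about $2^{-P/k+P/n}$. Each measurement returns about $P/n+\log_2H$ bits. The $m$ measurements therefore run out of bits at $P=\frac{mn}{n-m}\log_2H$, where the amplitude is $H^{-\gamma}$.

Let $\varepsilon^*(m)$ be the infimum of all $\varepsilon$ with the following property. For every $L$-Lipschitz GF, some $q$-level scheme achieves $\|\hat{\mathbf x}-\mathbf x\|/\sqrt n\le\varepsilon R$ with probability at least $1/2$, for each $\mathbf x$ in the range.

**Corollary 1.** *Fix $\alpha\in(0,1)$. If $q\ge2$, $(1+\alpha)k\le m\le\min\{k/\alpha,(1-\alpha)n\}$ and $m\ge C_\alpha\ln^4(nq)$, then*
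$$(\ln nq)^{-C_\alpha}\,(q\sqrt m)^{-\gamma}\le\varepsilon^*(m)\le(\ln nq)^{C_\alpha}\,(q\sqrt m)^{-\gamma}.$$
*The upper bound is attained by (1) with an i.i.d. matrix.*

*Proof.* Here $\gamma\le\alpha^{-2}$ and $\nu\le\alpha^{-1}\ln(nq)$, so Theorem 2 gives the lower bound. A GF covers its own range with every positive distortion. Apply Theorem 1 with $\delta=RH^{-\gamma m/(m-k)}$, for which $\lambda=O_\alpha(\ln nq)$. ∎

For example, with signs, $m=2k$ and $n=10k$, the best possible relative error is $k^{-9/8+o(1)}$.

**Corollary 2.** *Fix $\alpha\in(0,1)$ and $\beta>1$. Let $k\to\infty$ with $k\le(1-\alpha)n$, $q\ge2$ and $\ln(nq)=k^{o(1)}$. The smallest number of measurements for which $\varepsilon^*\le(q\sqrt k)^{-\beta}$ is*
$$(1+o(1))\,m_\beta,\qquad m_\beta\triangleq\frac{\beta k}{1+(\beta-1)k/n}.$$

*Proof.* The number $m_\beta$ solves $\gamma=\beta$. For each fixed $\beta'>1$, Corollary 1 applies to $\lceil m_{\beta'}\rceil$ with a smaller $\alpha$, and gives $\varepsilon^*=(q\sqrt k)^{-\beta'+o(1)}$. The function $\varepsilon^*$ is non-increasing, and $m_{\beta'}/m_\beta$ lies between $1$ and $\beta'/\beta$. Let $\beta'$ approach $\beta$ from both sides. ∎

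**Remark 2.** For $k\ll n$, Corollary 2 says that relative accuracy $\varepsilon$ costs
$$m\sim k\,\frac{\log_2(1/\varepsilon)}{\log_2q+\frac12\log_2k},$$
when the fraction is a constant larger than one. Thus the logarithm removed in [1] returns at high accuracy, divided by the number of bits per entry plus $\frac12\log_2k$. Neither adaptivity nor training the matrix for $g$ changes the worst-case leading constant.

## IV. Related work

Recovery from about as many measurements as the dimension of the model was studied by Wu and Verdú [4] and Alberti et al. [5]. Quantitative versions appear in [6] for compression codes and in [1] for GFs. These guarantees use Gaussian or Lebesgue-generic matrices.

For general models and sub-Gaussian matrices, the guarantees known to us pay an extra logarithm. For instance, [7] uses $3\kappa$ Gaussian measurements for signals of complexity $\kappa$, but $O(\kappa\log n)$ sub-Gaussian ones. In [8], the number of measurements is proportional to the number of bits of the code. The logarithmic lower bounds of [9] concern errors proportional to the noise level, so they do not conflict with (2). Haghighatshoar and Abbe [10] construct sign matrices that preserve the information dimension at the optimal rate. Their result concerns i.i.d. sources rather than arbitrary GFs.

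Our proof of Theorem 1 follows the strategy of Rudelson and Vershynin [11]: separate nearly sparse vectors from the rest, and classify the rest by a least common denominator. The additional step is to count the arithmetically structured vectors twice, once in $\mathbb R^n$ and once along the range of $g$. Interpolating between the counts produces $\gamma$.

The converse starts from the counting argument of Erdős and Rényi [12] for coin weighing. Its closest predecessor is the work of Gribelyuk et al. [13], who transfer lower bounds from real to integer sketches using kernel lattices and discrete Gaussians. Their reduction multiplies the number of rows by four, which would change the exponent sought here. Inequality (12) below adapts a Gaussian shift inequality used by Banaszczyk [14]. The generator is a version of the classical digit construction of space-filling curves.

## V. Proofs

In the facts and the first two lemmas below, $A$ is normalized to have entries distributed as $\xi$. Let $\mathbf a$ be one of its rows, and set $\Phi(\mathbf v)=|\mathbb Ee^{i\langle\mathbf a,\mathbf v\rangle}|$.

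We use two standard facts about sub-Gaussian matrices [15, Chapters 3 and 10].

- **(F1)** For fixed $\mathbf v$ and $t\ge1$, $\Pr(\|A\mathbf v\|>C\sqrt{tm}\,\|\mathbf v\|)\le e^{-tm}$.
- **(F2)** If $s\ln(en)\le cm$, then with probability at least $1-2e^{-cm}$, all $s$-sparse $\mathbf v$ satisfy $\|A\mathbf v\|\ge\frac12\sqrt m\,\|\mathbf v\|$.

Esseen's inequality [16] states that a real random variable $X$ lies in any given interval of length $\eta$ with probability at most $C\eta\int_0^{1/\eta}|\mathbb Ee^{itX}|\,dt$. Summing over consecutive intervals gives the same bound for $\mathbb Ee^{-X^2/\eta^2}$, with a larger $C$. Markov's inequality and independence of the rows then give
$$\Pr\big(\|A\mathbf v\|\le\eta\sqrt m\big)\le\left(C\eta\int_0^{1/\eta}\Phi(t\mathbf v)\,dt\right)^m.\tag{3}$$

Define
$$d(\mathbf v)^2\triangleq\sum_i\min\{1,\operatorname{dist}(v_i,q\mathbb Z)^2\}.$$

**Lemma 1.** *There is a constant $K\ge1$ such that, for all $\mathbf v$,*
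$$\Phi(\mathbf v)\le\max_{1/K\le\theta\le K}e^{-d(\theta\mathbf v)^2/K}.$$

*Proof.* In the finite-precision case, the spacing of the levels is $2\pi\theta/q$ for some $\theta\in[1/2,1]$. Hence $|\mathbb Ee^{it\xi}|=F(\theta t)$, where
$$F(s)=\left|\frac{\sin\pi s}{q\sin(\pi s/q)}\right|$$
is even and $q$-periodic. Let $U,U'$ be independent and uniform on $\{0,\dots,q-1\}$. Then $F(s)^2=\mathbb E\cos(2\pi s(U-U')/q)$ and $\mathbb E(U-U')^2\ge q^2/8$.

For $0\le s\le3/4$, the argument of the cosine is at most $3\pi/2$ in absolute value, so $F(s)^2\le1-cs^2$. For $3/4\le s\le q/2$, we have $F(s)\le1/(2s)\le2/3$. Multiplying over the coordinates proves the claim.

In the general case, let $\zeta=|\xi-\xi'|/(2\pi)$, where $\xi'$ is an independent copy of $\xi$. Then
$$|\mathbb Ee^{it\xi}|^2=\mathbb E\cos(2\pi t\zeta)\le1-8\,\mathbb E\operatorname{dist}(t\zeta,\mathbb Z)^2.$$
Therefore $\Phi(\mathbf v)\le\exp(-4\,\mathbb E\,d(\zeta\mathbf v)^2)$. By the Paley–Zygmund and Markov inequalities, $\Pr(1/K\le\zeta\le K)\ge1/K$ for some $K$ depending only on $\psi$. ∎

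**Lemma 2.** *In the setting of Theorem 1, let $\mathcal Z$ be the set of vectors in $\mathbb Z^n$ with at most $K\lambda$ entries not divisible by $q$. Let $r_0=H/(6\sqrt\lambda)$. Every ball of radius $r$ contains at most $e^{3m}\max\{1,r/r_0\}^n$ points of $\mathcal Z$.*

*Proof.* The set $\mathcal Z$ is a union of at most $(nq)^{K\lambda}\le e^m$ cosets of $q\mathbb Z^n$. The number of points of one coset in the ball is at most the number of integer vectors of norm at most $r'=2r/q$.

If $r'^2\le m/\lambda$, each such vector is a sum of at most $m/\lambda$ signed coordinate vectors. There are at most $(2n+1)^{m/\lambda}\le e^{2m}$ of these. Otherwise, their number is at most
$$e^m\Big(\sum_{j\in\mathbb Z}e^{-mj^2/r'^2}\Big)^n\le e^m\Big(1+\frac{\sqrt\pi\,r'}{\sqrt m}\Big)^n\le e^m\Big(\frac{3\sqrt\lambda\,r'}{\sqrt m}\Big)^n=e^m\Big(\frac r{r_0}\Big)^n.\qquad∎$$

The next two lemmas are used for Theorem 2. There, coordinates are numbered from zero.

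**Lemma 3.** *Let $P\ge1$ be an integer and $T=\lceil P/k\rceil$. Let $J_i$ be the number of $j\in\{0,\dots,P-1\}$ with $j\equiv i\pmod n$. There is a $T^22^T$-Lipschitz function $g_0:[0,1]^k\to\mathbb R^n$ whose range contains*
$$\mathcal B\triangleq\prod_{i=0}^{n-1}\{0,\dots,2^{J_i}-1\}.$$
*It is a ReLU network with one hidden layer of $k2^T$ nodes.*

*Proof.* For $\omega\in\{0,1\}^T$, set
$$\phi(\omega)=\frac1{T2^T}\sum_{t=0}^{T-1}(t+1)2^t\omega_t.$$
The identity $\sum_{s<t}(s+1)2^s=(t-1)2^t+1$ shows that $\phi(\omega)\in[0,1]$. It also shows that two strings whose highest differing digit is $t$ have images at least $2^t/(T2^T)$ apart.

Let $f_t$ be the piecewise linear interpolant of $\phi(\omega)\mapsto\omega_t$, constant beyond the last knot. It is $T2^{T-t}$-Lipschitz. With $\mathbf e_i$ the coordinate vectors, define
$$g_0(\mathbf u)=\sum_{j=0}^{P-1}2^{\lfloor j/n\rfloor}f_{\lfloor j/k\rfloor}(u_{j\bmod k})\,\mathbf e_{j\bmod n}.$$
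The $P$ values $f_{\lfloor j/k\rfloor}(u_{j\bmod k})$ can be set to any prescribed bits, so the range contains $\mathcal B$.

Since $\lfloor j/n\rfloor\le\lfloor j/k\rfloor$, each summand is $T2^T$-Lipschitz in its input coordinate. Each input coordinate and each output coordinate occurs in at most $T$ summands. Cauchy–Schwarz gives the stated Lipschitz constant. Finally, $g_0$ is linear in the nodes $\max\{u_i-\phi(\omega),0\}$. ∎

**Lemma 4.** *Consider a deterministic adaptive scheme that takes $m$ measurements with integer vectors of norm at most $a$. The integer signals of norm at most $r$ produce at most $4e^{2m}(1+3ar/\sqrt m)^m$ answer sequences.*

*Proof.* Let $s=r/\sqrt m$ and $\mathbf W\sim N(0,s^2I)$. For an answer sequence $\mathbf y$, with measurement vectors $\mathbf a_j=\mathbf a_j(y_1,\dots,y_{j-1})$, define
$$\mathcal W_{\mathbf y}=\Big\{\mathbf w:\ \sum_j(y_j-\langle\mathbf a_j,\mathbf w\rangle)^2\le2ms^2a^2\Big\}.$$
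If $\mathbf x$ produces $\mathbf y$, Markov's inequality gives $\Pr(\mathbf x+\mathbf W\in\mathcal W_{\mathbf y})\ge1/2$. The likelihood ratio of $\mathbf x+\mathbf W$ with respect to $\mathbf W$ has second moment $e^{\|\mathbf x\|^2/s^2}\le e^m$. By Cauchy–Schwarz, $\Pr(\mathbf W\in\mathcal W_{\mathbf y})\ge e^{-m}/4$.

On the other hand, the number of sets $\mathcal W_{\mathbf y}$ containing a fixed $\mathbf w$ is at most
$$e^m\sum_{\mathbf y}\prod_{j=1}^m\exp\Big(-\frac{(y_j-\langle\mathbf a_j,\mathbf w\rangle)^2}{2s^2a^2}\Big)\le e^m\big(1+\sqrt{2\pi}\,sa\big)^m.$$
Here we sum first over $y_m\in\mathbb Z$, then over $y_{m-1}$, and so on. Taking the expectation over $\mathbf w=\mathbf W$ and comparing the two bounds finishes the proof. ∎

### A. Proof of Theorem 1

Multiply $A$ by $\sqrt n$, and divide $g$ and $\mathbf x$ by $\sqrt n$. This leaves $\mathbf y$ unchanged. Choose $\tilde{\mathbf x}$ in the range of $g$ with $\|\mathbf x-\tilde{\mathbf x}\|\le\delta$, and let $G=g-\tilde{\mathbf x}$. Then
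$$\|G(\mathbf u)\|\le R,\qquad\|G(\mathbf u)-G(\mathbf u')\|\le R\|\mathbf u-\mathbf u'\|_\infty.$$
Set
$$D_0=C_0\lambda^{3/2},\qquad\rho=C_*\ell\,\delta\,(R/\delta)^{k/m}+R\,(C_*\lambda^2/H)^\gamma.$$
The constants $C_1,\dots,C_4\ge1$ below do not depend on $C_0$ or $C_*$. We choose $C_0$ and $C_*$ large in terms of them, and choose the constant in $m\ge C\lambda^4$ last.

We prove that $\|\hat{\mathbf x}-\mathbf x\|\le\rho+2\delta$, which implies (2). This is trivial if $\rho>R$, so assume that $\rho\le R$.

**Step 1: discretization.** Let $b=\lceil\log_2(R/\delta)\rceil$ and $\mathcal N=\{G([\mathbf u]_b):\mathbf u\in[0,1]^k\}$. Then
$$|\mathcal N|\le(3R/\delta)^k\le e^{3\ell m}.$$
For $j>b$, there are at most $(2^j+1)^k\le e^{jm}$ vectors of the form $G([\mathbf u]_j)-G([\mathbf u]_{j-1})$, each of norm at most $2^{-j}R$. Apply (F1) to them with $t=2j$. With probability at least $1-e^{-m}$, for all $\mathbf u$,
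$$\|A(G(\mathbf u)-G([\mathbf u]_b))\|\le C\sqrt m\sum_{j>b}\sqrt j\,2^{-j}R\le C\sqrt{\ell m}\,\delta.$$
By (1) and (F1), with probability at least $1-e^{-m}$ we also have
$$\|AG(\hat{\mathbf u})\|\le2\|A\tilde{\mathbf x}-\mathbf y\|\le C\sqrt m\,\delta.$$
Hence $\mathbf h=G([\hat{\mathbf u}]_b)$ satisfies $\|\hat{\mathbf x}-\mathbf x\|\le\|\mathbf h\|+2\delta$ and
$$\|A\mathbf h\|\le\epsilon\sqrt m,\qquad\epsilon\triangleq C_1\sqrt\ell\,\delta.\tag{4}$$
It remains to exclude (4) for all $\mathbf h\in\mathcal N$ with $\|\mathbf h\|\ge\rho$. Only such vectors are considered below.

We will twice use the following consequence of (F1) with $t=4\ell$. For any deterministic assignment $\mathbf h\mapsto\mathbf v(\mathbf h)$, with probability at least $1-e^{-m}$,
$$\|A\mathbf v(\mathbf h)\|\le C_2\sqrt{\ell m}\,\|\mathbf v(\mathbf h)\|\quad\text{for all }\mathbf h.\tag{5}$$

**Step 2: nearly sparse vectors.** Let $s=\lceil4K^4D_0^2\rceil$. Since $s\ln(en)=O(\lambda^4)$, (F2) applies. Let $\mathbf h'$ be $\mathbf h$ with its $s$ entries of largest magnitude set to zero.

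If $\|\mathbf h'\|\le\|\mathbf h\|/(8C_2\sqrt\ell)$, then (F2) and (5), with $\mathbf v(\mathbf h)=\mathbf h'$, give
$$\|A\mathbf h\|\ge\Big(\frac7{16}-\frac18\Big)\sqrt m\,\|\mathbf h\|>\epsilon\sqrt m,$$
provided $C_*\ge4C_1$. From now on, assume that $\|\mathbf h'\|>\|\mathbf h\|/(8C_2\sqrt\ell)$.

**Step 3: vectors without arithmetic structure.** Define
$$\tau(\mathbf h)=\min\{t\ge D_0/\|\mathbf h\|:\ d(t\mathbf h)^2\le K\lambda\},$$
with $\min\emptyset=\infty$. Let $\theta\in[1/K,K]$.

- If $0\le t\le KD_0/\|\mathbf h\|$, the entries of $\theta t\mathbf h'$ have magnitude at most $K^2D_0/\sqrt s\le1/2$. Hence $d(\theta t\mathbf h)\ge t\|\mathbf h'\|/K$.
- If $KD_0/\|\mathbf h\|\le t<\tau(\mathbf h)/K$, then $d(\theta t\mathbf h)^2>K\lambda$.

By Lemma 1, $\Phi(t\mathbf h)\le e^{-t^2\|\mathbf h'\|^2/K^3}+e^{-\lambda}$ for $0\le t<\tau(\mathbf h)/K$. Thus (3) gives
$$\Pr\big(\|A\mathbf h\|\le\eta\sqrt m\big)\le\left(\frac{C\sqrt\ell\,\eta}{\|\mathbf h\|}+Ce^{-\lambda}\right)^m\quad\text{for }\eta\ge\frac K{\tau(\mathbf h)},\tag{6}$$
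where $C$ does not depend on $C_0$.

If $\tau(\mathbf h)\ge K/\epsilon$, take $\eta=\epsilon$ and note that $e^{-\lambda}\le\delta/\rho$. The probability that any such vector satisfies (4) is at most
$$(3R/\delta)^k\,(C\ell\delta/\rho)^m\le(3C/C_*)^m\le e^{-m}.$$

**Step 4: reduction to lattice points.** For each remaining $\mathbf h$, we have $\tau(\mathbf h)<K/\epsilon$. The vector $\mathbf w=\tau(\mathbf h)\mathbf h$ satisfies
$$D_0\le\|\mathbf w\|\le Ke^\ell,\qquad d(\mathbf w)^2\le K\lambda.$$
Round each entry of $\mathbf w$ at distance less than one from $q\mathbb Z$ to a nearest multiple of $q$. There are at most $K\lambda$ other entries; round them to a nearest integer. This produces $\mathbf p\in\mathcal Z$ with $\|\mathbf w-\mathbf p\|\le\sqrt{K\lambda}$.

For each $\mathbf p$ that arises, fix one vector $\mathbf h_{\mathbf p}$ producing it, and let $\mathbf w_{\mathbf p}=\tau(\mathbf h_{\mathbf p})\mathbf h_{\mathbf p}$. These choices do not depend on $A$. Apply (5) with $\mathbf v(\mathbf h)=\mathbf w-\mathbf w_{\mathbf p}$. If some $\mathbf h$ producing $\mathbf p$ satisfies (4), then
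$$\|A\mathbf w_{\mathbf p}\|\le K\sqrt m+2C_2\sqrt{K\ell\lambda m}\le C_3\lambda\sqrt m,\tag{7}$$
where $C_3\ge K$. Now apply (6) to $\mathbf h_{\mathbf p}$ with $\eta=C_3\lambda/\tau(\mathbf h_{\mathbf p})$. Since $e^{-\lambda}\le K/\|\mathbf w_{\mathbf p}\|$,
$$\Pr\big(\|A\mathbf w_{\mathbf p}\|\le C_3\lambda\sqrt m\big)\le\big(C_4\lambda^{3/2}/\|\mathbf w_{\mathbf p}\|\big)^m.$$

**Step 5: counting the lattice points.** For $D=D_0,2D_0,4D_0,\dots$, let $N_D$ be the number of $\mathbf p$ with $D\le\|\mathbf w_{\mathbf p}\|<2D$. Only $O(\lambda)$ values of $D$ occur, all at most $Ke^\ell$. It suffices to show, for each of them, that
$$N_D\,(C_4\lambda^{3/2}/D)^m\le e^{-2m}.\tag{8}$$

Let $X=3D/r_0$. Since $D_0\ge\sqrt{K\lambda}$, the points counted have $\|\mathbf p\|\le3D$. Lemma 2 gives
$$N_D\le e^{3m}\max\{1,X\}^n.\tag{9}$$
If $X\le1$, then (8) follows by taking $C_0\ge e^5C_4$.

Suppose that $X>1$. Each $\mathbf w_{\mathbf p}$ counted has the form $(2D/\rho)\,t\,G(\mathbf u)$ with $(t,\mathbf u)\in[0,1]^{k+1}$. Divide this cube into cubes of side $1/M$, where $M=\lceil3XR/\rho\rceil\le4XR/\rho$. The image of each small cube has diameter at most $4DR/(\rho M)\le r_0/2$. Also $\sqrt{K\lambda}\le r_0/2$, because $m\ge C\lambda^4$.

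The points $\mathbf p$ therefore lie in $M^{k+1}$ balls of radius $r_0$. Since $M\le12Ke^{2\ell}\le e^m$, Lemma 2 gives
$$N_D\le e^{3m}M^{k+1}\le e^{6m}(XR/\rho)^k.\tag{10}$$
Take the geometric mean of (9) and (10), with weights $\frac{m-k}{n-k}$ and $\frac{n-m}{n-k}$. This yields
$$N_D\le e^{6m}X^m(R/\rho)^{m/\gamma}.$$
The scale $D$ now cancels from the left side of (8), which is at most
$$\left(\frac{18e^6C_4\lambda^2}{H}\Big(\frac R\rho\Big)^{1/\gamma}\right)^m\le\Big(\frac{18e^6C_4}{C_*}\Big)^m\le e^{-2m}$$
for large $C_*$. This proves (8). The failure probabilities in the five steps sum to at most $Ce^{-cm}$. ∎

### B. Proof of Theorem 2

In this proof, let $C_0=14e^6$ and
$$P=\left\lceil\frac{mn}{n-m}\log_2(C_0\nu H)\right\rceil.$$
We may assume that $m\ge C_0^2\nu^2$. Then $C_0\nu H\le qn$, so $P\le2\nu m$. Note also that $\nu\ge\ln n>1$.

Take $g_0$ and $\mathcal B$ from Lemma 3. Only the first $n'=\min\{n,P\}$ coordinates vary on $\mathcal B$, so we regard it as a subset of $\mathbb Z^{n'}$. Each of its sides has $M/2$ or $M$ points, where
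$$M=2^{\lceil P/n\rceil},\qquad 2\le M\le2^{2\nu+1}.$$
We first prove a lower bound on $\mathcal B$, and rescale at the end.

**Step 1: the distribution of the signal.** Set
$$\kappa=\Big\lfloor\frac M{8\nu}\Big\rfloor,\qquad\sigma=\frac M{16\nu^{3/2}},\qquad\mathcal I=\prod_{i<n'}[\kappa,\,2^{J_i}-1-\kappa].$$
Let $\mu$ be the product probability measure on $\mathbb Z^{n'}$ with
$$\mu(\mathbf x)\propto\exp\big(-\operatorname{dist}(\mathbf x,\mathcal I)^2/(2\sigma^2)\big).$$
We need three properties of $\mu$.

First, side $i$ of $\mathcal I$ contains at least $2^{J_i}(1-\frac1{2\nu})\ge2^{J_i}e^{-1/\nu}$ integers. Since $n'\le2\nu m$,
$$\mu(\mathbf x)\le e^{2m}2^{-P}\quad\text{for all }\mathbf x.\tag{11}$$

Second, a coordinate outside its side of $\mathcal B$ is at distance at least $\kappa+1\ge M/(8\nu)$ from its side of $\mathcal I$. The total weight of such values is at most
$$2e^{-2\nu}\sum_{j\ge0}e^{-j^2/(2\sigma^2)}\le2e^{-2\nu}(1+2\sigma)\le2M/n^2.$$
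The normalizing constant of each coordinate is at least $M/4$. Hence $\mu(\mathcal B)\ge1-8/n\ge1/2$.

Third, let $\mathbf x'$ be the point of $\mathcal I$ nearest to $\mathbf x$. Then $\operatorname{dist}(\mathbf x\pm\mathbf v,\mathcal I)\le\|\mathbf x-\mathbf x'\pm\mathbf v\|$. The parallelogram law and the AM–GM inequality give, for integer $\mathbf x$ and $\mathbf v$,
$$\mu(\mathbf x+\mathbf v)+\mu(\mathbf x-\mathbf v)\ge2e^{-\|\mathbf v\|^2/(2\sigma^2)}\mu(\mathbf x).\tag{12}$$

The signal is drawn from $\mu$ conditioned on $\mathcal B$. By averaging, it suffices to treat a deterministic scheme. Extend it arbitrarily so that it runs on all of $\mathbb Z^{n'}$.

The answer sequences partition $\mathbb Z^{n'}$ into cells. A cell $\mathcal F$ is a full coset of the lattice $\Lambda$ of integer vectors orthogonal to the $m$ measurement vectors used on that cell. Let $\mathcal S_{\mathcal F}$ consist of the points of $\mathcal F$ within distance
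$$r\triangleq\frac\sigma8\sqrt{\frac m\nu}=\frac{M\sqrt m}{128\,\nu^2}$$
of the scheme's output. This set has diameter at most $2r$.

**Step 2: cells with $|\mathcal S_{\mathcal F}|\le e^m$.** Restricted to $\mathbb Z^{n'}$, the measurement vectors have norm at most $q\sqrt{n'}$. The points of $\mathcal B$ have norm at most $M\sqrt{n'}$. By Lemma 4, at most $4e^{2m}(7\nu HM)^m$ cells meet $\mathcal B$.

By (11), the sets $\mathcal S_{\mathcal F}$ of size at most $e^m$ in these cells have total mass at most
$$4e^{5m}(7\nu HM)^m2^{-P}\le4(14e^5\nu H)^m\,2^{-P(1-m/n)}\le4e^{-m}.\tag{13}$$

**Step 3: cells with $|\mathcal S_{\mathcal F}|>e^m$.** Let $N(t)$ be the number of points of $\Lambda$ of norm at most $t$. Then $N(2r)>e^m$, while $N(t)=1$ for $t<1$. Since $\sqrt m\le2^\nu$, we have $2r<2^{3\nu}$, so at most $4\nu$ halvings bring $2r$ below one. Hence, for some integer $j\ge0$ and $t=2^{-j}r$,
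$$N(2t)\ge e^{m/(4\nu)}N(t).$$

Among the lattice points of norm at most $2t$, choose a maximal subset with pairwise distances greater than $t$. The balls of radius $t$ around its members cover all these points, so it has at least $N(2t)/N(t)$ members. Multiplying it by $2^{j+1}$ gives a set $\mathcal V\subset\Lambda$ with $|\mathcal V|\ge e^{m/(4\nu)}$. Its points have norm at most $4r$ and pairwise distances greater than $2r$.

The sets $\mathcal S_{\mathcal F}+\mathbf v$, $\mathbf v\in\mathcal V$, are therefore disjoint subsets of $\mathcal F$. So are the sets $\mathcal S_{\mathcal F}-\mathbf v$. Summing (12) over $\mathbf x\in\mathcal S_{\mathcal F}$ and $\mathbf v\in\mathcal V$ gives
$$\mu(\mathcal F)\ge|\mathcal V|\,e^{-8r^2/\sigma^2}\mu(\mathcal S_{\mathcal F})\ge e^{m/(8\nu)}\mu(\mathcal S_{\mathcal F}).\tag{14}$$

Sum (14) over the cells, add (13), and divide by $\mu(\mathcal B)$. The probability of an error at most $r$ is no more than
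$$2\big(4e^{-m}+e^{-m/(8\nu)}\big)\le10e^{-m/(8\nu)}.$$

**Step 4: rescaling.** The function $g=Lg_0/(T^22^T)$ is $L$-Lipschitz. Scale the signal by the same factor. Our choice of $P$ gives
$$T\le\frac{3\nu m}k\le3\nu\gamma,\qquad M2^{-T}\ge\frac12\,2^{-P(1/k-1/n)}\ge\frac14(C_0\nu H)^{-\gamma}.$$
The radius $r$ therefore corresponds to a normalized error of
$$\frac{Lr}{\sqrt n\,T^22^T}\ge\frac{cR}{\nu^4\gamma^2}\,(C_0\nu H)^{-\gamma}\ge R\,(C\nu^5H)^{-\gamma}.$$
The last step uses $\gamma>1$ and $\gamma^2\le e^\gamma$. ∎

## VI. Conclusions

Almost lossless recovery from slightly more than $k$ measurements does not depend on Gaussianity. It holds for all i.i.d. sub-Gaussian matrices, including sign matrices. Finite precision imposes a worst-case error floor of $(q\sqrt m)^{-\gamma}$, up to logarithmic factors. An i.i.d. matrix with least squares reaches this floor, and no adaptive or generator-dependent design improves its exponent.

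The bounds are intended for large dimensions, and we have not optimized their logarithmic factors. They concern the accuracy of (1) and make no claim about the cost of computing it.
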